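\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\astar}{A$^*$}
\newcommand{\Open}{\ensuremath{\mathrm{OPEN}}}
\newcommand{\sF}{\mathrm{F}}
\newcommand{\sL}{\mathrm{L}}
\newcommand{\sR}{\mathrm{R}}
\newcommand{\hF}{[h,\sF]}
\newcommand{\hL}{[h,\sL]}
\newcommand{\hR}{[h,\sR]}
\newcommand{\HF}{[-h,\sF]}
\newcommand{\HL}{[-h,\sL]}
\newcommand{\HR}{[-h,\sR]}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\elow}{e_{\mathrm{low}}}
\newcommand{\ehigh}{e_{\mathrm{high}}}

\title{Jointly Attainable Expansion Counts of\\ Nine Standard A* Tie-Breaking Strategies}
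\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nine standard tie-breaking strategies for A* arise from FIFO, LIFO, and random selection, used alone or after a preference for low or high $h$. They are known to be pairwise incomparable. We determine which expansion counts they can have simultaneously on one instance. We assume positive costs, a consistent heuristic that is positive at non-goals, and first-insertion timestamps, and we measure randomized strategies in expectation. With unbounded branching, any nine integers that are at least $3$ occur exactly. For each fixed out-degree bound $b\geq2$, with either general or unit costs, the attainable vectors form an explicit union of polyhedral cones, up to lower-order additive terms. In particular, all $9!$ rankings occur on unit-cost graphs of out-degree two. We also obtain the worst-case ratio of all $72$ ordered pairs of strategies. For $66$ pairs with general costs, and $48$ with unit costs, the first strategy can need exponentially more expansions than the second. For each remaining pair the worst-case ratio is exactly $b$ or $(b+1)/2$.
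\end{abstract}

\section{Introduction}\label{sec:introduction}

The \astar{} algorithm \citep{hart1968} repeatedly expands an open state that minimizes $f=g+h$, the sum of the best known path cost and a heuristic estimate. With a consistent heuristic, it expands every state whose $f$-value is below the optimal cost $C^*$ and none whose $f$-value is above it \citep{dechter1985}. The work done on the final plateau $f=C^*$ depends on how ties are broken. The usual choices are FIFO, LIFO, and uniform random selection, each used alone or after a preference for low or high $h$. This gives nine strategies.

Experiments show that the choice matters \citep{asai2016,asai2017}, and common strategies need not minimize expansions \citep{correa2018}. \citet[Theorem~1]{fukunaga2026} proved that the nine strategies are pairwise incomparable: for each pair, either strategy can beat the other by an arbitrarily large additive gap. His instances are weighted stars of unbounded degree, and each is designed for one pair. A version with out-degree two keeps the gaps, but adds so many compulsory expansions that the ratios are bounded.

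We study all nine counts at once. Call the vector of the nine expected counts the \emph{profile} of an instance. We ask which vectors are profiles. We use Fukunaga's search model, in which a state keeps the timestamp of its first insertion, and we assume positive costs and a consistent heuristic that is positive at non-goals. There are three results.

The first is that with unbounded branching the nine counts are unrelated: every integer vector with entries at least $3$ is a profile (Proposition~\ref{prop:star}). This is false on trees with a single goal, the class used for pairwise incomparability. There, FIFO never needs more than twice the expected count of random selection.

The second and main result describes the profiles of instances with out-degree at most $b$. Let $z$ be the expected count of high-$h$ followed by random selection. For some integer $\kappa\geq1$, the other two high-$h$ counts lie in the interval
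\[
 \Bigl[\,\frac{\kappa+1}{\kappa+b}\,z,\ \ b\,\frac{\kappa+1}{\kappa+b}\,z\,\Bigr].
\]
With unit costs, the right endpoint also bounds the remaining six counts (Theorem~\ref{thm:necessary}). To leading order, there are no other constraints. Every nonnegative vector that obeys these inequalities and has entries at most $N$ is within $O(\kappa+\log(bN))$ of a profile (Theorem~\ref{thm:main}). For fixed $b$ and $\kappa=1$ this error has optimal order, and for fixed $b$ it can be made $O(\sqrt N)$ whatever the value of $\kappa$.

The third result applies this description to comparisons between strategies. Every ranking of the nine strategies occurs with unit costs and out-degree two, with gaps linear in the size of the graph (Corollary~\ref{cor:rankings}). For each fixed $b$, every ordered pair either has an exponential separation or has worst-case ratio exactly $b$ or $(b+1)/2$, and we identify which case holds (Corollary~\ref{cor:ratios}).

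\section{Preliminaries and Known Expansion Bounds}\label{sec:model}

This section fixes the model, which follows \citet{fukunaga2026}, and collects the facts about the final plateau that we need.

\subsection{Search model}

An instance consists of a finite directed graph with edge costs $c>0$, a non-goal initial state $s$, a set of goals of which at least one is reachable, an order on the successors of each state, and a heuristic $h$. Throughout the paper, $h$ is zero at goals, positive elsewhere, and consistent: $h(u)\leq c(u,v)+h(v)$ on every edge. An edge is \emph{tight} if equality holds. An instance has \emph{unit costs} if $c\equiv1$.

A state is \emph{eligible} if it has minimum $f$-value in \Open{}. If a goal is eligible, \astar{} stops, and this step is not counted as an expansion. Otherwise it expands an eligible state chosen by the tie-breaking strategy. Each state receives a timestamp when it first enters \Open{}. A cheaper path to an open state lowers its $g$-value and leaves its timestamp unchanged. Other duplicates are discarded. By consistency, no state is expanded twice.

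\subsection{Strategies and profiles}

Among the candidate states, FIFO ($\sF$) takes the oldest timestamp, LIFO ($\sL$) takes the newest, and RANDOM ($\sR$) makes a fresh uniform choice. The \emph{low-$h$} strategy $[h,\sigma]$ applies $\sigma$ to the eligible states of least $h$. The \emph{high-$h$} strategy $[-h,\sigma]$ applies it to those of greatest $h$. Put
\[
 \cP_0=\{\sF,\sL,\sR,\hF,\hL,\hR\},\qquad
 \cP=\cP_0\cup\{\HF,\HL,\HR\}.
\]
Let $X_\tau$ be the number of expansions under $\tau$, and let $x_\tau=\mathbb E X_\tau$, where the instance is fixed and the expectation is over the choices of $\tau$. The \emph{profile} of the instance is $x=(x_\tau)_{\tau\in\cP}$.

\subsection{Entries and exits of the final plateau}\label{sec:plateau}

Let $g^*(v)$ be the distance from $s$ to $v$, and put $f^*=g^*+h$. Let $S_<$ and $S_=$ be the sets of non-goals with $f^*<C^*$ and $f^*=C^*$. An instance is \emph{pathological} if every optimal solution path meets $S_=$. The following facts are classical; for proofs in this model see \citet[Lemma~1 and Proposition~1]{fukunaga2026}.

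\begin{lemma}[Expansion bounds; \citealp{dechter1985}]\label{lem:classical}
Every run first expands all of $S_<$, and afterwards expands only states of $S_=$. If the instance is not pathological, every run expands exactly $S_<$.
\end{lemma}

On a pathological instance, the states that are eligible once $S_<$ has been expanded are the \emph{entries}. Any other state of $S_=$ becomes eligible when a state of $S_=$ with a tight edge to it is first expanded. Since $f^*$ is nondecreasing along shortest paths, every state of $S_=$ is reachable from an entry by tight edges. An \emph{exit} is a state of $S_=$ with a tight edge to a goal. A run ends as soon as it expands an exit.

We use two standard facts about random selection. First, in a uniformly random order of $M$ non-exits and $\kappa$ exits, each non-exit precedes all exits with probability $1/(\kappa+1)$. Hence
\begin{equation}\label{eq:rank}
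 \mathbb E[\text{number of non-exits before the first exit}]=\frac{M}{\kappa+1}.
\end{equation}
Second, give each state of $S_=$ an independent exponential \emph{delay} of mean one, and expand it that long after it becomes eligible. By memorylessness, the next state expanded is always uniform among the eligible states. This process therefore reproduces RANDOM on the final plateau. It is the usual continuous-time description of random growth; see \citet{richardson1973}.

\section{Prescribed Counts with Unbounded Branching}\label{sec:star}

The star of \citet{fukunaga2026} has one exit. With several exits, all nine counts can be set independently.

\begin{proposition}[Stars with several exits]\label{prop:star}
Every integer vector $(n_\tau)_{\tau\in\cP}$ with all $n_\tau\geq3$ is the profile of an instance with one goal and costs in $\{1,2,3\}$.
\end{proposition}

\begin{proof}
Let $h(s)=4$. Each successor $u$ of $s$ has $h(u)\in\{1,2,3\}$ and $c(s,u)=4-h(u)$. It is either a dead end or an exit, whose edge to the goal costs $h(u)$. A run expands $s$, some dead ends, and one exit. So $\tau$ must expand $n_\tau-2$ dead ends in expectation.

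Given positive integers $\delta_\sF,\delta_\sL,\delta_\sR$, we \emph{frame} a list of successors at value $j$ as follows. Prepend $\delta_\sF$ dead ends followed by an exit. Append an exit followed by $\delta_\sL$ dead ends. Then add states between these two exits until the whole list has $\kappa$ exits and $\delta_\sR(\kappa+1)$ dead ends, which is possible for every large $\kappa$. All new states have $h=j$. On the framed list, the rule $\sigma\in\{\sF,\sL,\sR\}$ meets $\delta_\sigma$ dead ends in expectation before its first exit, by~\eqref{eq:rank}.

Frame an empty list at value $1$ with $\delta_\sigma=n_{[h,\sigma]}-2$, and another at value $3$ with $\delta_\sigma=n_{[-h,\sigma]}-2$. Concatenate the two lists, and frame the result at value $2$ with $\delta_\sigma=n_\sigma-2$. Low-$h$ strategies choose only from the first list, high-$h$ strategies only from the second, and the other three from the whole list.
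\end{proof}

No such statement holds for trees with one goal.

\begin{proposition}[Single-goal trees]\label{prop:tree}
If the graph is a tree directed away from $s$ and has one goal, then $x_\sF\leq2x_\sR$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:classical} we may assume that the instance is pathological. Then $S_=$ is a forest rooted at the entries, with a single exit $p$. FIFO searches this forest breadth-first, so each $v\in S_=$ that it expands is no deeper than $p$. If $v$ lies on the path to $p$, RANDOM expands it too. Otherwise, remove the common delays from the sums along the paths to $v$ and to $p$. The remaining sums are independent, and the one for $v$ has no more terms than the one for $p$. So RANDOM expands $v$ with probability at least $1/2$. Both strategies expand $S_<$, and summing over $v$ gives the bound.
\end{proof}

\section{Constraints under Bounded Branching}\label{sec:constraints}

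From now on, $b\geq2$ is an integer bound on the out-degree. For an integer $\kappa\geq1$, define
\begin{align*}
 \theta_\kappa&=\frac{\kappa+1}{\kappa+b},\\
 K_b(\kappa)&=\bigl\{x\in\mathbb R_{\geq0}^{\cP}:\
   \theta_\kappa x_{\HR}\leq x_\tau\leq b\theta_\kappa x_{\HR}
   \text{ for }\tau\in\{\HF,\HL\}\bigr\},\\
 U_b(\kappa)&=\bigl\{x\in K_b(\kappa):\
   x_\tau\leq b\theta_\kappa x_{\HR}\text{ for }\tau\in\cP_0\bigr\}.
\end{align*}
The numbers $\theta_\kappa$ increase from $\theta_1=2/(b+1)$ toward $1$. Since $\theta_\kappa\leq1\leq b\theta_\kappa$, each of these cones contains the nonnegative constant vectors.

\subsection{\texorpdfstring{The high-$h$ constraints}{The high-h constraints}}

The first step of the next proof adapts an argument of \citet[Theorem~3]{fukunaga2026}, who treats unit costs when every state of $S_=$ with $h=1$ is an exit.

\begin{theorem}[Necessary conditions]\label{thm:necessary}
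The profile of an instance with out-degree at most $b$ lies in $K_b(\kappa)$ for some $\kappa\geq1$. If the instance has unit costs, its profile lies in $U_b(\kappa)$ for some $\kappa\geq1$.
\end{theorem}

\begin{proof}
If the instance is not pathological, its profile is constant. Otherwise let $\eta$ be the largest $h$-value of an exit, and put
\[
 W=S_<\cup\{v\in S_=:h(v)>\eta\},\qquad B=\{v\in S_=:h(v)=\eta\}.
\]
Let $B$ consist of $\kappa\geq1$ exits and $M$ other states, and put $Y=|W|+1$.

Costs are positive, so $h$ strictly decreases along tight edges. A tight path from an entry to a state of $W\cup B$ therefore lies in $W$, except possibly for its last state. Hence, while part of $W$ is unexpanded, some state of $W$ is eligible. As $W$ contains no exit, a high-$h$ strategy first expands all of $W$. At that point all of $B$ is eligible, and the strategy expands states of $B$ until it meets an exit. By~\eqref{eq:rank},
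\begin{equation}\label{eq:high}
 x_{\HF},\,x_{\HL}\in[Y,\,Y+M],\qquad x_{\HR}=Y+\frac{M}{\kappa+1}.
\end{equation}
Every state of $W\cup B$ other than $s$ is a successor of a state of $W$. Thus $|W|+M+\kappa\leq1+b|W|$, and so $M\leq(b-1)Y$. From~\eqref{eq:high} we get
\[
 Y-\theta_\kappa x_{\HR}=\frac{(b-1)Y-M}{\kappa+b}\geq0,\qquad
 b\theta_\kappa x_{\HR}-(Y+M)=\kappa\,\frac{(b-1)Y-M}{\kappa+b}\geq0.
\]
This proves $x\in K_b(\kappa)$.

With unit costs, $\eta=1$ and $h=C^*-g^*$ is a positive integer on $S_=$. Hence $W\cup B=S_<\cup S_=$. Every run expands only one exit, so every strategy performs at most $Y+M\leq b\theta_\kappa x_{\HR}$ expansions.
\end{proof}

\subsection{A lower-order constraint}

One further constraint is invisible at leading order, but limits how closely a given vector can be matched.

\begin{proposition}[FIFO is at most exponentially worse]\label{prop:log}
If the out-degree is at most $b$ and some run of some strategy performs $X$ expansions, then $X_\sF\leq b^X$.
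\end{proposition}

\begin{proof}
Let $p_1,\ldots,p_\ell$ be the states of $S_=$ on the path returned by that run, so that $|S_<|+\ell\leq X$. If $\ell=0$, then $X_\sF=X$. Otherwise consider the FIFO run. Let moment $i$ be the first moment at which $S_<$ and $p_1,\ldots,p_i$ have been expanded, or the end of the run if that is earlier. Let $N_i$ be the number of states inserted by then. We have $N_0\leq1+b|S_<|$.

If the run continues past moment $i<\ell$, then $p_{i+1}$ is already expanded or is eligible. While it is eligible, FIFO expands no newer state. So at most $N_i$ states have been expanded by moment $i+1$, and $N_{i+1}\leq1+bN_i$. The run is over at moment $\ell$. Therefore
\[
 X_\sF\leq N_{\ell-1}\leq b^\ell(|S_<|+1)\leq b^{\ell+|S_<|}\leq b^X.\qedhere
\]
\end{proof}

\section{Prescribed Counts with Bounded Branching}\label{sec:main}

We now prove a converse to Theorem~\ref{thm:necessary}. Almost all states of the instance lie in a few shallow trees. Above them is a network of logarithmic size, in which each strategy takes its own route and meets trees of the right total size.

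\subsection{A layered final-plateau construction}\label{sec:construction}

Fix a target $n\in U_b(\kappa)$ and an upper bound $N\geq2$ on its coordinates. All implied constants in this section are absolute. Put
\[
 k=21+\lceil\log_2(bN+\kappa)\rceil,\qquad D=100k,\qquad \Lambda=30D,
\]
\[
 Y=\theta_\kappa n_{\HR},\qquad M=\lfloor(b-1)Y\rfloor,\qquad
 m_\tau=\begin{cases}
 \lfloor(b-1)n_\tau/b\rfloor,&\tau\in\cP_0,\\
 \lfloor n_\tau-Y\rfloor,&\tau\in\{\HF,\HL\}.
 \end{cases}
\]
The inequalities defining $U_b(\kappa)$ give $0\leq m_\tau\leq M$ in all eight cases. Also $M\leq bN\leq2^k$.

We first build a \emph{layered graph}, which will become $S_=$; see Figure~\ref{fig:layers}. Each state has a positive integer \emph{level}, which will be its $h$-value, and each edge descends one level. Successor orders are arbitrary unless stated. Besides paths, we use two connectors, whose interior states are always new. A \emph{ladder} from $u$ to $v$ has two states on each intermediate level, and all edges between its states on consecutive levels. A \emph{fan} from $u$ to at most $16$ states four levels below is a binary tree with root $u$ that has those states as its leaves.

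\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1cm,y=1cm,
 box/.style={draw,rounded corners,font=\small,minimum height=6.5mm},
 arr/.style={-{Latex[length=2mm]},semithick}]
 \node (eF) at (0,0) {$e_\sF$};
 \node (eL) at (2.2,0) {$e_\sL$};
 \node (eR) at (4.4,0) {$e_\sR$};
 \node (el) at (6.6,0) {$\elow$};
 \node (eh) at (9.6,0) {$\ehigh$};
 \node[box] (bF) at (0,-1.1) {early path};
 \node[box] (bL) at (2.2,-1.1) {path};
 \node[box] (bR) at (4.4,-1.1) {ladder};
 \node[box] (bl) at (6.6,-1.1) {path, sorter};
 \node[box] (bh) at (9.6,-1.1) {path, fan};
 \node[box,minimum width=8cm] (ga) at (3.3,-2.3) {gates (level $D+1$)};
 \node[box] (so) at (1.3,-3.5) {$p_D,\ldots,p_{k+2}$};
 \node[box] (de) at (5.3,-3.5) {six detours};
 \node[box] (od) at (9.6,-3.5) {$y_i,\ a_i,\ a_i'$};
 \node[box,fill=gray!12,minimum width=11.4cm] (tr) at (5,-4.7)
   {the trees and the path $p_{k+1},\ldots,p_1$ (levels $k+1$ to $1$)};
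 \draw[arr] (eF)--(bF); \draw[arr] (eL)--(bL); \draw[arr] (eR)--(bR);
 \draw[arr] (el)--(bl); \draw[arr] (eh)--(bh);
 \draw[arr] (bF)--(bF |- ga.north); \draw[arr] (bL)--(bL |- ga.north);
 \draw[arr] (bR)--(bR |- ga.north); \draw[arr] (bl)--(bl |- ga.north);
 \draw[arr] (so |- ga.south)--(so); \draw[arr] (de |- ga.south)--(de);
 \draw[arr] (bh)--(od);
 \draw[arr] (so)--(so |- tr.north); \draw[arr] (de)--(de |- tr.north);
 \draw[arr] (od)--(od |- tr.north);
\end{tikzpicture}
\caption{Outline of the layered graph. Each strategy in $\cP_0$ is led into its own detour before it completes the solution path. The rightmost branch fixes the orders in which $\HF$ and $\HL$ visit level $1$.}
\label{fig:layers}
\end{figure}

\paragraph{Trees.}
For $1\leq m\leq2^k$, let $T(m)$ be a tree with $\lceil m/b^{j-1}\rceil$ states on level $j$, for $1\leq j\leq k+1$, in which each state above level $1$ has between $1$ and $b$ children. It has $m$ leaves and $m/(b-1)+O(k)$ other states.

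Cut $\{1,\ldots,M\}$ after each of the eight numbers $m_\tau$. This gives at most nine nonempty intervals. For each interval take a copy of $T(m)$, where $m$ is the size of the interval. Its leaves are dead ends. Let $\cT_\tau$ be the set of trees whose intervals lie in $\{1,\ldots,m_\tau\}$; together they have $m_\tau$ leaves. If $\kappa>1$, add a copy of $T(\kappa-1)$ whose leaves are exits. It belongs to no $\cT_\tau$.

\paragraph{Solution path.}
Add a path $p_D\to\cdots\to p_1$, with $p_j$ on level $j$ and $p_1$ an exit. Let $r_1,\ldots,r_q$ be the roots of the trees together with $p_{k+1}$. Thus $q\leq11$.

\paragraph{Detours and gates.}
For each $\tau\in\cP_0$, the \emph{detour} of $\tau$ starts at a state $d_\tau$ on level $D$. It consists of a ladder to a new state on level $k+5$, followed by a fan to the roots of $\cT_\tau$ if $\cT_\tau\neq\emptyset$. Let $Z_\tau$ be the set of states reachable from $d_\tau$. It contains no exit and no $p_j$.

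For $\tau\in\cP_0\setminus\{\hR\}$, add a \emph{gate} $\gamma_\tau$ on level $D+1$. Its successors are $(p_D,d_\tau)$, in this order, if $\tau\in\{\sL,\hL\}$, and $(d_\tau,p_D)$ otherwise.

\paragraph{Branches.}
The entries are $\elow,e_\sF,e_\sR,\ehigh,e_\sL$, on levels $\Lambda,\Lambda+1,\ldots,\Lambda+4$ respectively.
\begin{itemize}[leftmargin=*,itemsep=0.25em]
\item Paths lead from $e_\sF$ to $\gamma_\sF$ and from $e_\sL$ to $\gamma_\sL$.
\item A ladder leads from $e_\sR$ to $\gamma_\sR$. It has $29D$ intermediate levels.
\item A path leads from $\elow$ to the first state $w_{0,1}$ of the \emph{sorter}. The sorter has states $w_{i,j}$ on level $2D+1-i$, for $0\leq i\leq D$ and $1\leq j\leq\min(4,i+1)$. We call $j$ the \emph{lane}. For $i<D$, the ordered successors are
\begin{align*}
 w_{i,1}&\to(w_{i+1,1},\,w_{i+1,2}),&
 w_{i,2}&\to(w_{i+1,3},\,w_{i+1,2}),\\
 w_{i,3}&\to(w_{i+1,3},\,w_{i+1,4}),&
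 w_{i,4}&\to w_{i+1,4}.
\end{align*}
Identify $w_{D,1}$ with $\gamma_{\hF}$ and $w_{D,2}$ with $\gamma_{\hL}$. Add the edges $w_{D,3}\to p_D$ and $w_{D,4}\to d_{\hR}$.
\item A path leads from $\ehigh$ to level $k+7$, followed by a fan to new states $y_1,\ldots,y_q$ on level $k+3$. Each $y_i$ has two new successors $a_i$ and $a_i'$. Add the edges $a_i\to r_{\pi(i)}$ and $a_i'\to r_{\pi'(i)}$, where the permutations $\pi,\pi'$ will be chosen in Lemma~\ref{lem:order}.
\end{itemize}
Each branch other than that of $e_\sR$ begins with a path of more than $27D$ states. Only $O(k)$ states lie outside the trees, and there are $O(bN+\kappa)=O(2^k)$ states in all.

Finally, define the list $v_1,\ldots,v_t$ of \emph{early states}. It consists of the $29D$ states after $e_\sF$ on the path to $\gamma_\sF$, in path order, then $y_1,\ldots,y_q$, and then $a_1,\ldots,a_q$. Thus $t=29D+2q$. These states will first be inserted with $g$-values that are too large, so that they have old timestamps when they become eligible.

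\begin{lemma}[Embedding]\label{lem:embed}
Adding a goal and $O(k)$ other states turns the layered graph into a pathological unit-cost instance of out-degree at most $b$. In this instance, $S_=$ is the layered graph, its edges are tight, and its entries and exits are as designated. In every run, when $S_<$ has been expanded:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0.15em]
\item $e_\sL$ is the newest of the five entries;
\item the other states in \Open{} are exactly $v_1,\ldots,v_t$, inserted in this order.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the level on the layered graph. Join each exit $v$ to the goal by an edge of cost $h(v)=1$. All other edges also cost $1$. Put $C=3\Lambda$, and add a path $s=u_0\to u_1\to\cdots\to u_{C-2}$ on which $h=1$. Add a state $u'$ with $h(u')=\Lambda+4$, and the edges
\[
 u_{C-h(e)-1}\to e\quad(e\neq e_\sL\text{ an entry}),\qquad
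 u_{C-\Lambda-6}\to u'\to e_\sL,\qquad
 u_{C-2-t+j}\to v_j\quad(1\leq j\leq t).
\]
Since $t<\Lambda$, no $u_i$ receives more than one additional successor. The heuristic is consistent on the added edges, and the layered edges and goal edges are tight.

We have $f^*(u_i)=i+1<C$ and $f^*(u')=C-1$. Each of the five designated entries is generated with $f=C$. The state $v_j$ is generated with $f=C-1-(t-j)+h(v_j)$, and we claim that this exceeds $C$. For $j\leq29D$ we have $h(v_j)=\Lambda+1-j$, so $f=C+\Lambda-t>C$. For larger $j$ we have $t-j\leq21$ and $h(v_j)\geq k+2\geq23$, which also gives $f>C$.

Tight edges preserve $f$, and every layered state is reachable from one of the five entries. So all layered states have $f^*=C=C^*$, and $S_<$ consists of the $u_i$ and $u'$. The $u_i$ are expanded in order, which gives (ii). The state $u'$ is expanded after $u_0,\ldots,u_{C-3}$, which gives (i).
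\end{proof}

\subsection{\texorpdfstring{FIFO, LIFO, RANDOM, and low-$h$}{FIFO, LIFO, RANDOM, and low-h}}

Say that a run of $\tau\in\cP_0$ is \emph{on target} if it expands every state of the trees in $\cT_\tau$ and no state of any other tree. Such a run performs
\begin{equation}\label{eq:target}
 m_\tau+\frac{m_\tau}{b-1}+O(k)=n_\tau+O(k)
\end{equation}
expansions.

\begin{lemma}[FIFO and LIFO]\label{lem:fl}
The runs of FIFO and LIFO are on target.
\end{lemma}

\begin{proof}
LIFO selects $e_\sL$ and follows its path to $\gamma_\sL$, which inserts $p_D$ and then $d_\sL$. Every state of $Z_\sL$ is inserted after $p_D$, so LIFO exhausts $Z_\sL$. Then $p_D$ is the newest eligible state, and LIFO follows the solution path to $p_1$.

FIFO prefers states inserted before the final plateau, as long as one of them is eligible. It therefore begins with the five entries and the whole early path to $\gamma_\sF$. Call this round $0$, and let round $i$ consist of the states inserted during round $i-1$. For $1\leq i\leq D$, round $i$ consists of $p_{D+1-i}$, the states of $Z_\sF$ on level $D+1-i$, and the states $i$ edges below the other four entries. The last group lies on levels at least $29D$. So no further early state becomes eligible, and FIFO processes the rounds in order.

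In round $1$, the state $d_\sF$ precedes $p_D$. By induction, in each round the states of $Z_\sF$ precede the state of the solution path. Thus all of $Z_\sF$ has been expanded when the run ends at $p_1$ in round $D$, and no other tree has been entered.
\end{proof}

\begin{lemma}[Low-$h$]\label{lem:low}
The runs of $\hF$ and $\hL$ are on target. A run of $\hR$ is on target with probability at least $1-2^{-k}$.
\end{lemma}

\begin{proof}
Each low-$h$ strategy starts at $\elow$, the lowest entry. During its first descent to level $D$, the candidates at each step are exactly the successors of the state just expanded, and all of them are newly inserted.

Hence $\hF$ stays in lane $1$, while $\hL$ moves to lane $2$ at once and stays there. Each of these strategies $\tau$ reaches its own gate and selects $d_\tau$. The rest of $Z_\tau$ lies below level $D$, so it is exhausted before any other state is selected. Then $p_D$ is the lowest eligible state, and the run follows the solution path.

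In lanes $1$ to $3$, the strategy $\hR$ moves to the next lane with probability $1/2$ at each step. It misses lane $4$ only if $D$ fair coin tosses give at most two heads, which has probability at most $D^22^{-D}\leq2^{-k}$. Suppose that it enters lane $4$ at $w_{i,4}$. It follows this lane to $d_{\hR}$ and exhausts $Z_{\hR}$. The lowest eligible state is then $w_{i,3}$, the last sibling that was passed over. All later states of lane $4$ are closed, so the run follows lane $3$ to $p_D$ and then follows the solution path.
\end{proof}

RANDOM advances on all five branches at once. It is steered by the fact that it crosses a ladder about twice as fast as a path of the same length.

\begin{lemma}[RANDOM]\label{lem:random}
A run of RANDOM is on target with probability at least $1-2^{-k}$.
\end{lemma}

\begin{proof}
Use the delays of Section~\ref{sec:plateau}, with the entries becoming eligible at time $0$. The two states on an intermediate level of a ladder become eligible together. The next level becomes eligible after the smaller of their two delays. Call this the delay of the level; it is exponential with mean $1/2$.

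Let $\Sigma$ be a sum of $\ell$ independent exponential variables with a common mean. The Chernoff bound \citep[see][]{janson2018} states that $e^{-\ell(\lambda-1-\ln\lambda)}$ bounds $\Pr[\Sigma\geq\lambda\,\mathbb E\Sigma]$ for $\lambda\geq1$, and bounds $\Pr[\Sigma\leq\lambda\,\mathbb E\Sigma]$ for $0<\lambda\leq1$. It is at most $e^{-\ell/40}$ for $\lambda\in\{3/4,5/4\}$, and at most $e^{-3\ell}$ for $\lambda=6$. Consider the following events.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0.15em]
\item In each of the four branches other than that of $e_\sR$, the first $27D$ delays sum to more than $20D$.
\item The level delays of the ladder from $e_\sR$ sum to less than $\frac58\cdot29D$.
\item The delays of $e_\sR,\gamma_\sR,p_D,\ldots,p_1$ sum to less than $\frac54(D+2)$.
\item The delays of $p_D,\ldots,p_1$ sum to more than $\frac34D$.
\item The fewer than $D$ level delays of the ladder from $d_\sR$ sum to less than $\frac58D$.
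\item For every leaf of $\cT_\sR$, the delay of $d_\sR$ and the $k+5$ delays on the path from the bottom of that ladder to the leaf sum to less than $\frac18D$.
\end{enumerate}
Events (a)--(e) involve eight sums, each of which violates its bound with probability at most $e^{-D/40}=e^{-2.5k}$. In (f) there are at most $2^k$ sums. Each has at most $2k$ terms, and $D/8>6\cdot2k$, so each violates its bound with probability at most $e^{-6k}$. The total failure probability is at most $8e^{-2.5k}+2^ke^{-6k}\leq2^{-k}$.

Suppose that (a)--(f) hold. By (b) and (c), the run ends before time $20D$. By (a), it never leaves the initial paths of the other four branches. So trees can be entered only through $d_\sR$, the run ends at $p_1$, and $d_\sR$ and $p_D$ become eligible at the same time. By (e) and (f), every leaf of $\cT_\sR$, and hence every state of these trees, is expanded less than $\frac34D$ time units later. By (d), this happens before $p_1$ is expanded.
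\end{proof}

\subsection{\texorpdfstring{High-$h$}{High-h}}

\begin{lemma}[High-$h$ counts]\label{lem:order}
The permutations $\pi,\pi'$ can be chosen so that $x_\tau=n_\tau+O(\kappa+k)$ for all three high-$h$ strategies $\tau$.
\end{lemma}

\begin{proof}
As in the proof of Theorem~\ref{thm:necessary}, a high-$h$ strategy completes the levels from the top down, and a whole level is eligible before any of it is expanded. The strategy $\HF$ expands each level in insertion order, and $\HL$ expands it in reverse insertion order.

The early states on level $k+2$ are $a_1,\ldots,a_q$. So $\HF$ expands them first, and inserts the states of level $k+1$ in the order $r_{\pi(1)},\ldots,r_{\pi(q)}$.

The early states on level $k+3$ are $y_1,\ldots,y_q$. So $\HL$ expands them last, in the order $y_q,\ldots,y_1$. The last states inserted on level $k+2$ are therefore $a_q',\ldots,a_1'$. It follows that $\HL$ begins that level with $a_1',\ldots,a_q'$, and inserts the states of level $k+1$ in the order $r_{\pi'(1)},\ldots,r_{\pi'(q)}$.

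On levels $k+1,\ldots,1$, the graph is a forest with roots $r_1,\ldots,r_q$. By induction, both strategies expand each of these levels component by component. Under $\HF$ the order of the components is the same on every level. Under $\HL$ it reverses from one level to the next. Thus $\pi$ and $\pi'$ independently produce any desired orders on level $1$. Choose them so that each $\tau\in\{\HF,\HL\}$ meets the $m_\tau$ leaves of $\cT_\tau$ first, and $p_1$ immediately afterwards.

The number of expansions before level $1$ is $M/(b-1)+O(\kappa+k)=Y+O(\kappa+k)$. For $\tau\in\{\HF,\HL\}$ this gives $x_\tau=Y+m_\tau+O(\kappa+k)=n_\tau+O(\kappa+k)$. Level $1$ has $M$ dead ends and $\kappa$ exits, so by~\eqref{eq:rank},
\[
 x_{\HR}=Y+\frac{(b-1)Y}{\kappa+1}+O(\kappa+k)
 =\frac{Y}{\theta_\kappa}+O(\kappa+k)=n_{\HR}+O(\kappa+k).\qedhere
\]
\end{proof}

\subsection{The constraints are sufficient}

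\begin{theorem}[Prescribed expansion counts]\label{thm:main}
Let $b\geq2$ and $\kappa\geq1$ be integers, and let $n\in K_b(\kappa)$ have all coordinates at most $N$, where $N\geq2$. There is an instance with out-degree at most $b$, one goal, $O(bN+\kappa)$ states, and integer costs and heuristic values, on which
\[
 |x_\tau-n_\tau|=O\bigl(\kappa+\log(bN)\bigr)\qquad\text{for all nine }\tau\in\cP.
\]
If $n\in U_b(\kappa)$, the instance can be taken to have unit costs. The implied constants are absolute.
\end{theorem}

\begin{proof}
First let $n\in U_b(\kappa)$, and take the instance of Lemma~\ref{lem:embed}. For $\tau\in\cP_0$, Lemmas~\ref{lem:fl}--\ref{lem:random} show that \eqref{eq:target} gives the count with probability at least $1-2^{-k}$. The instance has $O(2^k)$ states, so the exceptional runs change the expectation by $O(1)$. Lemma~\ref{lem:order} covers the other three strategies. Finally, $\kappa+k=O(\kappa+\log(bN))$.

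Now let $n\in K_b(\kappa)$. Let $n'$ agree with $n$ on $\cP_0$ and equal $N$ elsewhere. Let $n''$ vanish on $\cP_0$ and agree with $n$ elsewhere. Then $n'\in U_b(1)$ and $n''\in U_b(\kappa)$. Build disjoint layered graphs for $n'$ and $n''$, both with $k=21+\lceil\log_2(bN+\kappa)\rceil$. From the first, keep the states reachable from the four entries other than $\ehigh$. From the second, keep the states reachable from $\ehigh$, and raise their levels by $\Lambda+4$. The raised part now lies strictly above the other part.

Embed the union as in Lemma~\ref{lem:embed}, where the edge from a raised exit $v$ to the goal now costs $h(v)=\Lambda+5$. The entry $\ehigh$ is attached to $u_{C-2\Lambda-8}$, which has no other additional successor. The raised early states are still generated with $f>C$. So the conclusions of that lemma hold, apart from unit costs.

About the branch of $\ehigh$, Lemmas~\ref{lem:fl}--\ref{lem:random} use only that its entry is higher than $\elow$ and older than $e_\sL$, and that it begins with a path of more than $27D$ states that are not early. Hence the strategies in $\cP_0$ meet the targets $n'$. The raised part contains an exit, so high-$h$ strategies expand no state of the other part. By the proof of Lemma~\ref{lem:order}, they meet the targets $n''$.
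\end{proof}

\paragraph{The error term.}
The logarithm cannot be removed. The vector with $n_\sL=0$ and all other coordinates equal to $N$ lies in $U_b(1)$. If a profile is within $E$ of it, then Proposition~\ref{prop:log} gives $N-E\leq b^E$, and so $E\geq\log_b(N/2)$.

The dependence on $\kappa$ can be capped. Suppose that $\kappa>\kappa'=\lceil\sqrt N\rceil$. Take each coordinate that is subject to the upper bound $b\theta_\kappa n_{\HR}$, and truncate it at $b\theta_{\kappa'}n_{\HR}$. The new vector lies in the corresponding cone for $\kappa'$, and no coordinate has moved by more than $b(1-\theta_{\kappa'})N\leq b^2\sqrt N$. So error $O(b^2\sqrt N)$ is attainable for every $\kappa$. For fixed $b$, Theorems~\ref{thm:necessary} and~\ref{thm:main} therefore identify the set of profiles, up to lower-order terms, as $\bigcup_\kappa K_b(\kappa)$ for general costs and $\bigcup_\kappa U_b(\kappa)$ for unit costs.

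\paragraph{The timestamp convention.}
Theorem~\ref{thm:necessary} does not depend on how timestamps are assigned, but the unit-cost case of Theorem~\ref{thm:main} does. Suppose that a state instead received a new timestamp whenever its $g$-value decreased. On a pathological unit-cost instance, FIFO would then search $S_=$ breadth-first from the entries. Let $d$ be the least $h$-value of an entry with a tight path to an exit. Every exit has depth at least $d-1$, so FIFO would expand all states of depth at most $d-2$. A low-$h$ strategy always has an eligible state on that tight path. It therefore expands only entries with $h\leq d$ and their descendants, all of depth at most $d-1$. Every state it expands is thus $s$ or a successor of a non-exit expanded by FIFO, which gives the additional constraint $X_{[h,\sigma]}\leq bX_\sF$.

\section{Rankings and Worst-Case Ratios}\label{sec:ratios}

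Pairwise incomparability asks for both orders of any two strategies. Theorem~\ref{thm:main} gives every order of all nine, with unit costs and out-degree two.

\begin{corollary}[All rankings occur]\label{cor:rankings}
For every ordering $\tau_1,\ldots,\tau_9$ of $\cP$ and every sufficiently large $N$, there is a unit-cost instance with out-degree at most two, one goal, and $O(N)$ states, on which $x_{\tau_{i+1}}\geq x_{\tau_i}+N$ for $1\leq i\leq8$.
\end{corollary}

\begin{proof}
Put $n_{\tau_i}=(60+2i)N$. All ratios of these numbers lie in $[2/3,4/3]$, so $n\in U_2(1)$. Theorem~\ref{thm:main} meets these targets within $O(\log N)$.
\end{proof}

\begin{corollary}[Worst-case ratios]\label{cor:ratios}
Fix $b\geq2$ and distinct $\sigma,\tau\in\cP$. Over instances of out-degree at most $b$, the supremum of $x_\sigma/x_\tau$ is as follows.
\begin{center}
\upshape
\begin{tabular}{@{}llccc@{}}
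\toprule
$\sigma$ & $\tau$ & Pairs & General costs & Unit costs\\
\midrule
any & in $\cP_0$ & $48$ & $\infty$ & $\infty$\\
in $\cP_0$ & high-$h$ & $18$ & $\infty$ & $b$\\
$\HF$ or $\HL$ & high-$h$ & $4$ & $b$ & $b$\\
$\HR$ & high-$h$ & $2$ & $(b+1)/2$ & $(b+1)/2$\\
\bottomrule
\end{tabular}
\end{center}
Each infinite entry is witnessed, for all large $N$, by an instance with out-degree at most two and $O(N)$ states on which $x_\sigma\geq N$ and $x_\tau=O(\log N)$.
\end{corollary}

\begin{proof}
For the first row, apply Theorem~\ref{thm:main} to the vector with $n_\tau=0$ and all other coordinates $2N$. It lies in $U_2(1)$. For the second row with general costs, use the vector that is $2N$ on $\cP_0$ and zero elsewhere. It lies in $K_2(1)$.

In the finite cases $\tau$ is a high-$h$ strategy, and Theorem~\ref{thm:necessary} gives $x_\tau\geq\theta_\kappa x_{\HR}$. If $\sigma=\HR$, the ratio is therefore at most $1/\theta_1=(b+1)/2$. Otherwise the same theorem gives $x_\sigma\leq b\theta_\kappa x_{\HR}\leq bx_\tau$.

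For sharpness, put $n_{\HR}=N$. If $\sigma\neq\HR$, put $n_\sigma=b\theta_\kappa N$. Set every remaining coordinate to $\theta_\kappa N$. This vector lies in $U_b(\kappa)$. By Theorem~\ref{thm:main}, as $N\to\infty$ there are unit-cost instances whose ratios tend to $1/\theta_\kappa$ if $\sigma=\HR$, to $b\theta_\kappa$ if $\tau=\HR$, and to $b$ otherwise. Take $\kappa=1$ in the first case, and let $\kappa\to\infty$ in the second.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Comparisons of standard strategies.}
The closest work is that of \citet{fukunaga2026}, which supplies the model and the list of nine strategies. His incomparability theorem gives counts $2$ and $M+2$ for deterministic pairs, and expected gaps of at least $M/2$ for the other pairs. He also separates $\hF$ from $\hL$ quadratically on unit-cost grids, a class that our results do not address. Proposition~\ref{prop:star} extends his star, and the compulsory path in Lemma~\ref{lem:embed} builds on his device for reducing the out-degree. He further shows that with unit costs, high-$h$ maximizes the expansion count if $h$ is perfect on the final-plateau states with $h=1$. Corollary~\ref{cor:ratios} shows what remains without that hypothesis: high-$h$ can save a factor approaching $b$, and no more.

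\paragraph{Other tie-breaking rules.}
\citet{asai2016,asai2017} evaluate tie-breaking in cost-optimal planning and introduce rules based on depth within a plateau. \citet{correa2018} give a rule with optimal expansion, based on cost adaptation. Those papers seek better rules, whereas we describe the joint behavior of a fixed family.

\paragraph{Other search algorithms.}
For greedy best-first search, \citet{heusner2018} study the best and worst counts over all ways of breaking ties, and \citet{asai2026} bounds the expected count under random heuristic error. \citet{everitt2015} and \citet{dimitrov2024} compare breadth-first and depth-first search for randomly placed targets. In the last three papers the instance is random. Here the instance is fixed, and only the strategy uses randomness.

\section{Discussion and Conclusions}\label{sec:conclusion}

We have described the joint expansion counts of the nine standard strategies, for positive costs, consistent heuristics that are positive at non-goals, and first-insertion timestamps. With unbounded branching, integer counts of at least $3$ can be prescribed freely. A fixed out-degree bound ties the three high-$h$ counts together, and unit costs make them an upper bound, within a factor $b$, on the other six. To leading order, the inequalities of Theorem~\ref{thm:necessary} are the only restrictions. In particular, FIFO, LIFO, RANDOM, and each low-$h$ strategy can be exponentially better than all eight other strategies at once, on a unit-cost graph of out-degree two.

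Several questions remain. For fixed $b$, the best error that holds uniformly in $\kappa$ lies between order $\log N$ and order $\sqrt N$, and we have not determined it. We have also not described the profiles when timestamps are renewed, where at least one further constraint appears. Finally, our instances are directed and contain dead ends. It would be interesting to know the attainable profiles on undirected graphs and on grids with the Manhattan heuristic.

\end{document}
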